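# Outlier-Robust Sparse Mean Estimation at Every Corruption Level via Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Diakonikolas, Ge, Gupta, Kane and Soltanolkotabi showed that a $k$-sparse mean can be estimated from any stationary point of a non-convex objective, provided the fraction $\epsilon$ of outliers is below a small constant. We remove both the restriction on $\epsilon$ and the non-convexity. Under their stability hypothesis, every approximate stationary point of an explicit convex objective, defined on pairs of samples, yields their error bound for all $\epsilon<1/2$ with a universal constant.

For Gaussian data and $\epsilon>1/4$, the error is $q+O(1/q)$ plus an unavoidable sampling term, where $q=\Phi^{-1}(1/2+\epsilon)$ is a lower bound for every estimator. The algorithm runs in polynomial time and applies once $n\gtrsim k^2\log d$. Earlier polynomial-time guarantees had error growing as a power of $1/(1-2\epsilon)$.

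The same objective handles a majority of outliers. With an $\alpha$-fraction of subgaussian inliers, it gives $4/\alpha$ candidates and error $O(\alpha^{-1/2})$ from $O(k^2\log d/\alpha)$ samples. For Gaussian data it also attains the optimal breakdown point and leading error term for every fixed list size.

## 1 Introduction

Data collected from untrusted sources may contain many arbitrary points. Since [DKK+16, LRV16], we have had efficient estimators whose error in the presence of such points does not grow with the dimension. When the parameter is sparse, one also wants a sample size that is logarithmic in the dimension. This paper asks how many outliers an efficient sparse estimator can withstand, and at what cost in accuracy. We use the following model.

**Definition 1.1 (Strong Contamination Model).** A sequence $S=(X_i)_{i=1}^n$ in $\mathbb R^d$ is an *$\epsilon$-corrupted version* of $G^\star=(X_i^\star)_{i=1}^n$ if $X_i=X_i^\star$ for all but $\epsilon n$ indices. The adversary who produces $S$ sees all of $G^\star$. We take $\epsilon n$ to be an integer.

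In robust sparse mean estimation, $G^\star$ is drawn from a distribution with a $k$-sparse mean $\mu$, which must be approximated from $S$. Cheng et al. [CDG+22] put a weight on each sample and minimize a norm of $\Sigma_w-I$, where $\Sigma_w$ is the weighted covariance. Their main theorem gives error $O(\delta)$ when $G^\star$ is $(k,\epsilon,\delta)$-stable and $\epsilon$ is below a small constant $\epsilon_0$. Any stationary point of their objective achieves this.

That landscape statement is false for $\epsilon>1/3$, by an obstruction due to Zhu, Jiao and Steinhardt [ZJS22]. Take $d=1$ and put all outliers at a large value $R$. Let $w$ be uniform on the outliers and the $(1-2\epsilon)n$ largest inliers. The weighted mean is about $\epsilon R/(1-\epsilon)>R/2$. So $w$ is supported on the points nearest to its own mean, which makes it stationary. The mean nevertheless remains identifiable for all $\epsilon<1/2$.

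### 1.1 Our Results and Contributions

Let $\|y\|_{2,k}$ be the Euclidean norm of the $k$ largest entries of $y$ in magnitude, and let $\Phi$ be the standard normal distribution function. For an integer $1\le m\le n$ and a failure probability $\tau\in(0,1/2)$, put

$$
\omega_m=\max_{|J|=m}\Big\|\frac1m\sum_{i\in J}X_i^\star-\mu\Big\|_{2,2k},\qquad
q_m=\Phi^{-1}\Big(1-\frac m{2n}\Big),\qquad
\kappa_m=\sqrt{\frac{k\log(ed/k)+\log(1/\tau)}{m}} .
$$

Stability (Definition 2.1) may be measured in the norm of [CDG+22] or in the semidefinite norm of [BDLS17]. Our main theorem holds for either choice.

**Theorem 1.2 (Robust Sparse Mean Estimation).** *Let $0<\epsilon<1/2$, $m=(1-2\epsilon)n$, $\bar\epsilon=\min\{\epsilon,1/4\}$ and $\bar\delta\ge\bar\epsilon$. Let $G^\star$ be $(k,\bar\epsilon,\bar\delta)$-stable with respect to a $k$-sparse $\mu$, and let $S$ be an $\epsilon$-corrupted version of $G^\star$. Given $S,k,\epsilon,\bar\delta$, a deterministic polynomial-time algorithm returns a $2k$-sparse $\hat\mu$ with*

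$$\|\hat\mu-\mu\|_2^2\le\omega_m^2+C\bar\delta^2,$$

*where $C$ is a universal constant. In particular, for every $\epsilon<1/2$, if $G^\star$ is $(k,\epsilon,\delta)$-stable with $\delta\ge\epsilon$, one obtains a $k$-sparse vector within $O(\delta)$ of $\mu$.*

The last sentence is Theorem 1.2 of [CDG+22] with $\epsilon_0=1/2$, and its constant does not deteriorate as $\epsilon\to1/2$. The displayed bound is stronger. It uses second moments only at the level $\bar\epsilon\le1/4$. The term that diverges at the breakdown point involves first moments alone and has coefficient one.

**Corollary 1.3.** *Let $G^\star$ consist of $n\ge Ck^2\log(d/\tau)/\epsilon^2$ independent samples from a subgaussian distribution with $k$-sparse mean and identity covariance. With probability at least $1-\tau$, the error is*

$$
O\big(\epsilon\sqrt{\log(1/\epsilon)}\big)\ \text{ if }\epsilon\le\tfrac14,\qquad
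O\Big(\sqrt{\log\tfrac1{1-2\epsilon}}+\kappa_m\Big)\ \text{ if }\tfrac14<\epsilon<\tfrac12 .
$$

*For $\mathcal N(\mu,I)$ and $\epsilon>1/4$, it is at most $q_m+O(1/q_m+\kappa_m)$, where $q_m=\Phi^{-1}(1/2+\epsilon)$.*

For $\epsilon>1/4$, no estimator can beat $q_m$, and none can beat the order $\sqrt{k\log(ed/k)/m}$ (Proposition D.1). For constant $\tau$ the rate is therefore minimax optimal, even when $m=1$. In the Gaussian case, the additive gap to the minimax error tends to zero as $\epsilon\to1/2$ and $\kappa_m\to0$. The factor $k^2$ in the sample size is believed to be necessary for efficient algorithms [DKS17, BB20].

The algorithm minimizes a convex function over a box and rounds the result. With the norm of [CDG+22], a subgradient costs a few matrix products. On Gaussian data, $O(k^2\log^2(nd/\tau)/\epsilon)$ subgradient steps suffice, compared with $\tilde O(d^4/\epsilon^2)$ in [CDG+22]. For general subgaussian data we use the semidefinite norm.

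When $\epsilon\ge1/2$, an algorithm must return a list. The set $\mathcal Y_S$ below is defined in Section 2.

**Theorem 1.4 (List-Decodable Sparse Mean Estimation).** *Let $\mu$ be $k$-sparse. Suppose that an unknown set $G\subseteq[n]$ of size $\alpha n$ satisfies*

$$\frac1{|G|}\sum_{i\in G}(X_i-\mu)^\top Y(X_i-\mu)\le\sigma^2\quad\text{for all }Y\in\mathcal Y_S. \tag{1}$$

*Given $k,\alpha,\sigma$, the following can be done in expected polynomial time.*

*(a) Output at most $4/\alpha$ vectors, each $k$-sparse, such that with probability $0.99$ one is within $O(\sigma/\sqrt\alpha)$ of $\mu$.*

*(b) Let $L\ge1$ be an integer with $m:=((L+1)\alpha-1)n>0$. Suppose we are given $\omega\ge0$ such that, for every $2k$-sparse unit vector $e$, fewer than $m/(L(L+1))$ indices $i\in G$ have $e^\top(X_i-\mu)>\omega$. Output at most $L$ vectors such that with probability $1-\tau$ one is within $\omega+O(\sigma L\sqrt{\log(1/\tau)})$ of $\mu$.*

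Condition (1) holds with $\sigma=O(1)$, with high probability, for $\alpha n\gtrsim k^2\log d$ independent subgaussian inliers of any covariance. Under a second-moment hypothesis, the order $\alpha^{-1/2}$ cannot be improved in general [DKS18].

Now consider Gaussian data in the model of Definition 1.1, with $L\ge2$, $\frac1{L+1}<1-\epsilon\le\frac1L$ and $n\ge Ck^2\log(d/\tau)$. Part (b) gives error $q_m+O_{L,\tau}(1+\kappa_m)$, and $q_m$ is again a lower bound. Thus lists of size $L$ succeed up to their breakdown point $L/(L+1)$, with the optimal leading term.

**Prior Work on Robust Sparse Estimation.** Efficient algorithms for small $\epsilon$ appear in [BDLS17, DKKPS19, CDG+22], and for heavy tails in [DKLP22]. The works [Pen24, IP26] reduce the dependence of the running time on $d$, which we do not try to improve. They also point out that the sampling lemma of [CDG+22] uses the Hanson–Wright inequality, which fails for general subgaussian distributions. Stability of such distributions in the semidefinite norm is proved in [IP26]. The landscape of the dense problem is studied in [CDGS20, ZJS22, ORT26].

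The closest result to Theorem 1.2 is due to Chen, Sridharan and Steurer [CSS24]. Using sum-of-squares, they estimate a sparse mean near the breakdown point with error of order $(1-2\epsilon)^{-1/t}$ when $t$ moments are certifiably bounded. This relies on the concentration bound of [DKK+22a], which takes $(tk\log d)^{O(t)}$ samples. For dense Gaussians they reach $O(\sqrt{\log\frac1{1-2\epsilon}})$ with $d^{O(\log\frac1{1-2\epsilon})}$ samples. Peng and Neykov [PN26] characterize minimax rates near the breakdown point for constrained Gaussian means. We claim no novelty for the order of our lower bounds.

List-decodable mean estimation began with [CSV17], and the optimal dense rate is achieved efficiently in [CMY20]. The sparse algorithm of [DKK+22b] has error $\alpha^{-O(1/t)}$ with $(tk\log d)^{O(t)}/\alpha$ samples. Theorem 1.4(a) obtains the optimal exponent of $\alpha$ for second moments, with $O(k^2\log d/\alpha)$ samples.

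Several of our ingredients come from earlier work. Filtering pairwise differences and viewing the surviving pairs as a graph is the idea of [DKK+22b]. Shortening a list by one-dimensional tests follows [DKS18]. Composing those two works is another route towards $\epsilon=1/2$, but it inherits sum-of-squares and a larger power of $k\log d$. Our random cuts resemble the padded decompositions of [CSV17] and the hash functions of [DIIM04].

### 1.2 Overview of Our Approach

The weighted covariance equals $\frac12\sum_{i,j}w_iw_j(X_i-X_j)(X_i-X_j)^\top$, so its non-convexity comes from the products $w_iw_j$. We replace them by free variables $W_{ij}\in[0,1]$ and charge a fixed price for each discarded pair. Restoring the pairs of inliers raises the norm by little. Hence a near-minimizer keeps almost all such pairs, however many outliers there are. We show that the stability condition of [CDG+22], which concerns single points, gives exactly this control over pairs.

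We then read $W$ as a graph and delete vertices of low degree. For $\epsilon\le1/4$, the remaining points can be averaged. For larger $\epsilon$, they may form two distant clusters. There is no room for a third, and this shows up as a lower bound on the third Laplacian eigenvalue. The first two eigenvectors therefore give a line passing within $O(\bar\delta)$ of $\mu$. All the difficulty caused by $\epsilon\to1/2$ is confined to this line, where a trimmed mean suffices.

For list decoding we also use the dual. A small optimal value exposes a large set of small variance. A large value gives a random cut that is balanced and rarely separates an inlier from $\mu$.

**Roadmap.** Section 2 fixes definitions. Section 3 proves Theorem 1.2, and Section 4 proves Theorem 1.4. The appendices contain the deferred proofs, the iteration bound and the lower bounds.

## 2 Preliminaries and Background

**Notation.** We write $A\bullet A'=\operatorname{tr}(A^\top A')$, and $\|y\|_Y^2=y^\top Yy$ for $Y\succeq0$. The symbols $\mathbb E_i$ and $\mathbb E_{ij}$ denote averages over $[n]$ and $[n]^2$, with the diagonal included. For $D\subseteq[n]$, $\mu_D$ is the mean of $(X_i)_{i\in D}$. A distribution is subgaussian if its centered unit marginals have $\psi_2$-norm $O(1)$. We count real arithmetic operations and treat eigenvector computations as exact.

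The vector $\operatorname{top}_k(y)$ keeps the $k$ largest entries of $y$ in magnitude. For $k$-sparse $\mu$, Lemma 3.2 of [CDG+22] states that

$$\|\operatorname{top}_k(y)-\mu\|_2\le\sqrt5\,\|y-\mu\|_{2,k}. \tag{2}$$

**Test Matrices.** Throughout, $\mathcal Y$ is one of the two sets

$$\mathcal Y_F=\{Y:\|Y\|_F=1,\ Y\text{ has at most }k\text{ nonzero rows, each }k\text{-sparse}\},$$

$$\mathcal Y_S=\Big\{Y\succeq0:\operatorname{tr}Y=1,\ \sum_{a,b}|Y_{ab}|\le k\Big\}.$$

Put $h(A)=\max_{Y\in\mathcal Y}Y\bullet A$ and $\|A\|_{\mathcal Y}=\max_{Y\in\mathcal Y}|Y\bullet A|$. For $\mathcal Y_F$, both equal the norm $\|A\|_{F,k,k}$ of [CDG+22].

Both sets contain $vv^\top$ for every $k$-sparse unit $v$, and all their elements satisfy $\sum_{a,b}|Y_{ab}|\le k$. Moreover,

$$\|yy^\top\|_{\mathcal Y}\le4\|y\|_{2,k}^2. \tag{3}$$

For $\mathcal Y_F$, this follows from Cauchy–Schwarz. For $\mathcal Y_S$, let $y'=\operatorname{top}_k(y)$. Then $\|y\|_Y\le\|y'\|_2+\sqrt k\,\|y-y'\|_\infty\le2\|y\|_{2,k}$.

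**Deterministic Stability Conditions.** Let $\Delta_{n,\epsilon}$ be the set of probability vectors in $\mathbb R^n$ with entries at most $1/((1-\epsilon)n)$.

**Definition 2.1.** $G^\star$ is *$(k,\epsilon,\delta)$-stable* with respect to $\mu$ if, for every $w\in\Delta_{n,2\epsilon}$, the weighted mean $\mu_w$ and covariance $\Sigma_w$ of $G^\star$ satisfy

$$\|\mu_w-\mu\|_{2,k}\le\delta\quad\text{and}\quad\|\Sigma_w-I\|_{\mathcal Y}\le\delta^2/\epsilon .$$

For $\mathcal Y=\mathcal Y_F$, this is the definition in [CDG+22].

**Pair Reweighting Framework.** In the setting of Theorem 1.2, fix a set $G$ of $(1-\epsilon)n$ uncorrupted indices and let $B=[n]\setminus G$. Let $W^\star$ be the indicator matrix of $G\times G$. Define

$$s=\bar\delta^2/\bar\epsilon^2\ge1,\qquad x_i=X_i^\star-\mu,\qquad Z_{ij}=\tfrac12(X_i-X_j)(X_i-X_j)^\top-I .$$

Let $\rho\ge1$ be a known upper bound on $\max_i\|x_i\|_\infty$. Lemma 3.2 shows that $\rho=\sqrt{2sn}$ is always valid. The feasible set $\mathcal W$ consists of the symmetric $W\in[0,1]^{n\times n}$ with $W_{ij}=0$ whenever $\|X_i-X_j\|_\infty>2\rho$. These forced zeros serve only to bound gradients, and none lies in $G\times G$.

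**First-Order Stationary Points.** We use the inner product $\langle U,V\rangle=\mathbb E_{ij}U_{ij}V_{ij}$. A point $W\in\mathcal W$ is *$\gamma$-stationary* for a convex function $F$ if some subgradient $\Gamma$ at $W$ satisfies $\langle\Gamma,W'-W\rangle\ge-\gamma\|W'-W\|$ for all $W'\in\mathcal W$. Since $\mathcal W$ has diameter at most $1$, such a point has $F(W)\le\min_{\mathcal W}F+\gamma$.

## 3 Robust Sparse Mean Estimation

With $\lambda=4000s$, our objective is

$$\min_{W\in\mathcal W}\ F(W)=h\big(\mathbb E_{ij}W_{ij}Z_{ij}\big)+\lambda\,\mathbb E_{ij}(1-W_{ij}). \tag{4}$$

It is a maximum of affine functions of $W$, and hence convex.

> **Algorithm 1: Robust sparse mean estimation for $\epsilon<1/2$.**
>
> 1. Find $W\in\mathcal W$ with $F(W)\le\min F+\bar\epsilon s$. Any $\bar\epsilon s$-stationary point will do.
> 2. Start from $D=[n]$. While some $i\in D$ has $\sum_{j\in D}W_{ij}<0.4n$, delete it from $D$.
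> 3. If $\epsilon\le1/4$, return $\operatorname{top}_k(\mu_D)$.
> 4. Let $A=(W_{ij})_{i,j\in D}$ and $\Lambda=\operatorname{diag}(A\mathbf 1)-A$. Let $u$ be a unit eigenvector for the least eigenvalue of $\Lambda$ on $\mathbf 1^\perp$. For $i\in D$, put $\tilde X_i=\mu_D+u_i\sum_{j\in D}u_jX_j$.
> 5. Sort $D$ by $u_i$. Apply $\operatorname{top}_k$ to the points $\tilde X_i$ in positions $\lceil|D|/3\rceil$ and $\lceil2|D|/3\rceil$, obtaining $c_1$ and $c_2$. If $c_1=c_2$, return $c_1$.
> 6. Let $e=(c_2-c_1)/\|c_2-c_1\|_2$. Among the $n$ numbers $e^\top(X_i-c_1)$, discard the $\epsilon n$ smallest and the $\epsilon n$ largest. Let $t$ be the mean of the rest, and return $c_1+te$.

**Theorem 3.1.** *Under the hypotheses of Theorem 1.2, every choice of $W$ in Step 1 leads to an output with $\|\hat\mu-\mu\|_2^2\le\omega_m^2+C\bar\delta^2$.*

Appendix C implements Step 1 in polynomial time, which gives the first assertion of Theorem 1.2. For the second, note that $(k,\epsilon,\delta)$-stability implies $(k,\bar\epsilon,\delta)$-stability and $\omega_m\le\sqrt2\,\delta$. Replacing $\hat\mu$ by the nearest $k$-sparse vector at most doubles the error.

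The next two lemmas are proved in Appendix A. The first transfers stability from points to pairs.

**Lemma 3.2.** *Let $G^\star$ be $(k,\bar\epsilon,\bar\delta)$-stable. Then $\mathbb E_i(v^\top x_i)^2\le2s$ for every $k$-sparse unit $v$. Moreover, every $U\in[0,1]^{n\times n}$ supported on $G\times G$ satisfies*

$$h(\mathbb E_{ij}U_{ij}Z_{ij})\le5s\,\mathbb E_{ij}U_{ij}+8\bar\epsilon s .$$

**Lemma 3.3.** *Let $G^\star$ be an i.i.d. subgaussian sample with identity covariance. Each of the following holds with probability at least $1-\tau$.*

*(i) If $\epsilon\le1/4$ and $n\ge Ck^2\log(d/\tau)/\epsilon^2$, then $G^\star$ is $(k,\epsilon,O(\epsilon\sqrt{\log(1/\epsilon)}))$-stable for $\mathcal Y_S$. For Gaussians, the same holds for $\mathcal Y_F$.*

*(ii) For a given $m\le n/2$, we have $\omega_m=O(\sqrt{\log(n/m)}+\kappa_m)$. For Gaussians, $\omega_m\le q_m+1/(2q_m)+O(\kappa_m)$.*

Corollary 1.3 follows by applying (i) at level $\bar\epsilon$. When $\epsilon>1/4$, we also use (ii), together with $\bar\delta=O(1)$ and $q_m\ge\Phi^{-1}(3/4)$.

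We now describe the near-minimizers of (4).

**Lemma 3.4.** *Let $W$ and $D$ be as in Steps 1 and 2, and put $\zeta=\mathbb E_{ij}W^\star_{ij}(1-W_{ij})$. Then*

$$\text{(i) }\ \zeta\le\bar\epsilon/400,\qquad\text{(ii) }\ h(\mathbb E_{ij}W_{ij}Z_{ij})\le O(\epsilon s),\qquad\text{(iii) }\ |G\setminus D|\le\bar\epsilon n/20 .$$

*Proof.* (i) The entrywise maximum $W'$ of $W$ and $W^\star$ lies in $\mathcal W$. Apply Lemma 3.2 to $U=W'-W$. Since $h$ is subadditive,

$$F(W)-\bar\epsilon s\le F(W')\le F(W)+5s\zeta+8\bar\epsilon s-\lambda\zeta .$$

Thus $\zeta\le9\bar\epsilon/3995\le\bar\epsilon/400$.

(ii) Comparing with $W^\star$ gives

$$h(\mathbb E_{ij}W_{ij}Z_{ij})\le F(W)\le h(\mathbb E_{ij}W^\star_{ij}Z_{ij})+2\epsilon\lambda+\bar\epsilon s .$$

If $\epsilon>1/4$, the first term on the right is at most $7s$ by Lemma 3.2. If $\epsilon\le1/4$, let $\Sigma_G$ be the covariance of the points in $G$. Stability gives

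$$\|\mathbb E_{ij}W^\star_{ij}Z_{ij}\|_{\mathcal Y}=(1-\epsilon)^2\|\Sigma_G-I\|_{\mathcal Y}\le\epsilon s. \tag{5}$$

(iii) Let $G'=\{i\in G:\sum_{j\in G}(1-W_{ij})\le n/20\}$. By Markov's inequality, $|G\setminus G'|\le20\zeta n\le\bar\epsilon n/20\le n/80$. Each $i\in G'$ therefore has

$$\sum_{j\in G'}W_{ij}\ge n/2-n/80-n/20>0.4n .$$

So no element of $G'$ can be the first element of $G'$ to be deleted, and $G'\subseteq D$. ∎

The next lemma uses an eigenvalue estimate familiar from extremal graph theory [Nik15].

**Lemma 3.5.** *Let $P$ be the orthogonal projection of $\mathbb R^D$ onto $\operatorname{span}(\mathbf 1,u)$. Then $z^\top\Lambda z\ge0.04\,n\,\|z-Pz\|_2^2$ for every $z\in\mathbb R^D$.*

*Proof.* We may assume $|D|\ge3$. The entries of $A-\frac12\mathbf 1\mathbf 1^\top$ lie in $[-\frac12,\frac12]$, so its Frobenius norm is at most $n/2$. Its second largest eigenvalue is thus at most $n/(2\sqrt2)<0.36n$. By interlacing, the same bound holds for the third largest eigenvalue of $A$.

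Since $\Lambda\succeq0.4nI-A$, the third smallest eigenvalue of $\Lambda$ is at least $0.04n$. Finally, $\Lambda\succeq0$, and $\mathbf 1,u$ are eigenvectors for its two smallest eigenvalues. ∎

*Proof of Theorem 3.1.* For a $k$-sparse unit vector $v$, write $z_i=v^\top(X_i-\mu)$. Lemmas 3.4(ii) and 3.2 give

$$\mathbb E_{ij}W_{ij}\big(\tfrac12(z_i-z_j)^2-1\big)\le O(\epsilon s),\qquad\sum_{i\in G}z_i^2\le2sn. \tag{6}$$

**Case $\epsilon\le1/4$.** Write $W^\star_{ij}W_{ij}=W^\star_{ij}-W^\star_{ij}(1-W_{ij})$. By (5) and Lemma 3.2, the pairs in $G\times G$ contribute at least $-\epsilon s-5s\zeta-8\epsilon s\ge-10\epsilon s$ to the first average in (6). The other pairs form at most a $2\epsilon$-fraction of all pairs. Hence

$$\frac1{n^2}\sum_{i\in B}\sum_{j\in G}W_{ij}(z_i-z_j)^2=O(\epsilon s).$$

Each $i\in B\cap D$ has $\sum_{j\in G}W_{ij}\ge0.4n-\epsilon n\ge0.15n$. Multiply $z_i^2\le2(z_i-z_j)^2+2z_j^2$ by $W_{ij}/n$ and sum over $j\in G$:

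$$0.15\,z_i^2\le\frac2n\sum_{j\in G}W_{ij}(z_i-z_j)^2+4s .$$

Summing over $i\in B\cap D$ gives $\sum_{B\cap D}z_i^2=O(\epsilon sn)$. By Cauchy–Schwarz, $|\sum_{B\cap D}z_i|=O(\epsilon\sqrt s\,n)=O(\bar\delta n)$.

By Lemma 3.4(iii), $|G\cap D|\ge(1-2\epsilon)n\ge n/2$, so stability gives $|\sum_{G\cap D}z_i|\le\bar\delta n$. Since $v$ was arbitrary, $\|\mu_D-\mu\|_{2,k}=O(\bar\delta)$. Now apply (2).

**Case $\epsilon>1/4$.** Here $s=16\bar\delta^2$. Restrict $z$ to $D$. By (6),

$$z^\top\Lambda z=\tfrac12\sum_{i,j\in D}W_{ij}(z_i-z_j)^2=O(sn^2),$$

so Lemma 3.5 gives $\|z-Pz\|_2^2=O(sn)$. Since $(Pz)_i=v^\top(\tilde X_i-\mu)$, the second bound in (6) yields

$$\sum_{i\in G\cap D}\big(v^\top(\tilde X_i-\mu)\big)^2=O(sn). \tag{7}$$

Let $p_1\le p_2$ be the two positions in Step 5. We claim that one of them has at least $0.07n$ elements of $G$ on each side, where the position itself counts on both sides.

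We have $|G\cap D|\ge0.48n$, and at most $n/3$ positions lie strictly between $p_1$ and $p_2$. So there are at least $0.07n$ elements of $G$ at positions $\le p_1$, or at least that many at positions $\ge p_2$. In the first case, at most $n/3$ positions precede $p_1$, so at least $0.48n-n/3>0.07n$ elements of $G$ lie at positions $\ge p_1$. The second case is symmetric. This proves the claim.

Let $i_0$ be the index in that position. It does not depend on $v$. The quantity $v^\top(\tilde X_i-\mu)$ is an affine function of $u_i$. On one of the two sides of $i_0$, its absolute value is therefore everywhere at least its absolute value at $i_0$. By (7), $\|\tilde X_{i_0}-\mu\|_{2,k}=O(\sqrt s)$. By (2), one of $c_1,c_2$ is within $O(\bar\delta)$ of $\mu$.

If $c_1=c_2$, we are done. Otherwise $\hat\mu$ lies on the line through $c_1$ and $c_2$, so the component of $\hat\mu-\mu$ orthogonal to $e$ has norm $O(\bar\delta)$.

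The remaining component $e^\top(\hat\mu-\mu)$ is the trimmed mean of the numbers $e^\top(X_i-\mu)$. For $j\le n-\epsilon n$, the $j$-th smallest of these numbers is at most the $(j+\epsilon n)$-th smallest of the numbers $e^\top x_i$. So the trimmed mean is at most the mean of the $m$ largest $e^\top x_i$. This is at most $\omega_m$, because $e$ is $2k$-sparse. Symmetrically, the trimmed mean is at least $-\omega_m$. Pythagoras' theorem completes the proof. ∎

## 4 List-Decodable Sparse Mean Estimation

In this section $\mathcal Y=\mathcal Y_S$. For $T\subseteq[n]$ and $\lambda>0$, we minimize

$$F_T(W)=\max_{Y\in\mathcal Y_S}\ \mathbb E_{i,j\in T}\Big[\tfrac12W_{ij}\|X_i-X_j\|_Y^2+\lambda(1-W_{ij})\Big]$$

over symmetric $W\in[0,1]^{T\times T}$. Since $\operatorname{tr}Y=1$, this is the objective in (4) after a shift of $\lambda$ and an additive constant. By the minimax theorem, its minimum equals the maximum over $\mathcal Y_S$ of

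$$\Psi_T(Y)=\mathbb E_{i,j\in T}\min\big\{\tfrac12\|X_i-X_j\|_Y^2,\ \lambda\big\}.$$

Both problems are semidefinite programs of polynomial size. Solving them to accuracy $\lambda/32$ produces either $W$ with $F_T(W)\le\lambda/8$, or $Y$ with $\Psi_T(Y)\ge\lambda/16$.

> **Algorithm 2: The procedure $\mathrm{Decode}(T)$, first called with $T=[n]$.**
>
> 1. Let $\beta=|T|/n$. Stop if $\beta<\alpha/2$. Otherwise set $\lambda=C_1\sigma^2/\sqrt\beta$ for a large constant $C_1$, and solve the two programs.
> 2. If $W$ with $F_T(W)\le\lambda/8$ is found, let $D=\{i\in T:\mathbb E_{j\in T}W_{ij}\ge3/4\}$. Output $\operatorname{top}_k(\mu_D)$ and call $\mathrm{Decode}(T\setminus D)$.
> 3. Otherwise take $Y$ with $\Psi_T(Y)\ge\lambda/16$. Draw $g\sim\mathcal N(0,Y)$ and a uniform $\xi\in[0,1]$. Color each $x\in\mathbb R^d$ by the parity of $\lfloor g^\top x/\sqrt\lambda+\xi\rfloor$. Redraw until both color classes in $T$ have at least $|T|/256$ elements, then call $\mathrm{Decode}$ on each class.

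The following lemmas are proved in Appendix B.

**Lemma 4.1.** *In Step 2, $|D|\ge|T|/2$, and the points of $D$ have variance at most $2\lambda$ along every $k$-sparse unit vector.*

**Lemma 4.2.** *In Step 3, each draw is accepted with probability at least $1/64$. The accepted coloring separates fixed points $x,y$ with probability at most $64\|x-y\|_Y/\sqrt\lambda$.*

**Lemma 4.3.** *Let $r,\omega\ge0$ and an integer $\ell\ge1$ be given, together with $N>\ell$ distinct $k$-sparse vectors, one of which is within $r$ of $\mu$. Suppose that for every $2k$-sparse unit $e$, fewer than $(|G|-\frac n{\ell+1})/(N-1)$ indices $i\in G$ have $e^\top(X_i-\mu)>\omega$. Then in polynomial time one can select at most $\ell$ of the vectors, one of which is within $2\omega+3r$ of $\mu$. If $N=\ell+1$, one can instead compute at most $\ell$ vectors, one of which is within $\omega+2r$ of $\mu$.*

*Proof of Theorem 1.4.* (a) The sets $D$ are disjoint and have size at least $\alpha n/4$, so there are at most $4/\alpha$ outputs. There are $O(n)$ calls in total.

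Follow one path of the recursion: go to $T\setminus D$ after Step 2, and to the class with the color of $\mu$ after Step 3. At depth $t$ we have $\beta\le(255/256)^t$. By Lemma 4.2, Cauchy–Schwarz and (1), the expected number of elements of $G$ lost in a cut at that depth, given the past, is at most

$$64\,|G|\,\sigma/\sqrt\lambda\le64\,C_1^{-1/2}(255/256)^{t/4}\,|G| .$$

For large $C_1$, these bounds sum to at most $|G|/400$. So with probability $0.99$, the cuts lose at most $|G|/4$ elements of $G$. The path ends at a set of size less than $|G|/2$. Hence the sets $D$ removed along it contain at least $|G|/4$ elements of $G$ in total.

Each execution of Step 2 at least halves $\beta$, so the values of $\sqrt\beta$ at these executions sum to less than $4$. For one of them, the set $H=D\cap G$ therefore satisfies $|H|\ge\sqrt\beta\,|G|/16$. Cauchy–Schwarz, Lemma 4.1 and (1) now give

$$\|\mu_D-\mu_H\|_{2,k}^2\le\frac{2\lambda|D|}{|H|}\le\frac{32C_1\sigma^2}{\alpha},\qquad
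\|\mu_H-\mu\|_{2,k}^2\le\frac{\sigma^2|G|}{|H|}\le16\sigma^2\sqrt{2/\alpha}.$$

The claim follows from (2).

(b) Run (a) $O(\log(1/\tau))$ times and merge the lists. This gives $N=O(L\log(1/\tau))$ vectors, and with probability $1-\tau$ one is within $O(\sigma\sqrt L)$ of $\mu$. We apply Lemma 4.3 twice, skipping an application if the list is already short enough.

First take $\ell=L+1$. Since $n<(L+1)|G|$, we have $|G|-\frac n{L+2}\ge\frac{|G|}{L+2}$. By (1), the inliers have second moment at most $2\sigma^2$ about $\mu$ along $2k$-sparse unit vectors. By Chebyshev's inequality, the hypothesis of the lemma holds with threshold $\sigma\sqrt{2N(L+2)}$. This leaves at most $L+1$ vectors, with error $r=O(\sigma L\sqrt{\log(1/\tau)})$.

Then take $\ell=L$ and the given $\omega$. The hypothesis holds because $(|G|-\frac n{L+1})/L=m/(L(L+1))$. The final error is at most $\omega+2r$. ∎

## A Omitted Proofs in Section 3

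*Proof of Lemma 3.2.* For $w\in\Delta_{n,2\bar\epsilon}$, let

$$M_w=\sum_iw_ix_ix_i^\top=\Sigma_w+(\mu_w-\mu)(\mu_w-\mu)^\top .$$

Stability and (3) give $\|M_w-I\|_{\mathcal Y}\le\bar\epsilon s+4\bar\epsilon^2s\le2\bar\epsilon s$. Taking $w$ uniform proves the first claim.

Fix $Y\in\mathcal Y$ and put $a_i=Y\bullet(x_ix_i^\top-I)$. Suppose $b\in[0,1]^n$ has $\mathbb E_ib_i\le2\bar\epsilon$. Then the normalization of $\mathbf 1-b$ lies in $\Delta_{n,2\bar\epsilon}$, so

$$|\mathbb E_ib_ia_i|\le|\mathbb E_ia_i|+|\mathbb E_i(1-b_i)a_i|\le4\bar\epsilon s .$$

Fewer than $2\bar\epsilon n$ indices have $a_i>2s$, since otherwise a vector $b$ of mean $2\bar\epsilon$ supported on them would violate this bound. Taking $b$ to be their indicator gives

$$\mathbb E_i(a_i-2s)_+\le4\bar\epsilon s. \tag{8}$$

Applied to $vv^\top$, and using $s\ge1$, this shows that every $k$-sparse unit $v$ satisfies

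$$\mathbb E_i\big((v^\top x_i)^2-3s\big)_+\le4\bar\epsilon s. \tag{9}$$

Let $Z^\star_{ij}=\frac12(x_i-x_j)(x_i-x_j)^\top-I$, which equals $Z_{ij}$ on $G\times G$. It suffices to prove

$$\mathbb E_{ij}(Y\bullet Z^\star_{ij}-5s)_+\le8\bar\epsilon s. \tag{10}$$

If $\mathcal Y=\mathcal Y_S$, then $Y\bullet Z^\star_{ij}\le\|x_i\|_Y^2+\|x_j\|_Y^2-1=a_i+a_j+1$, and (10) follows from (8).

If $\mathcal Y=\mathcal Y_F$, we use the identity

$$Y\bullet Z^\star_{ij}=\tfrac12(a_i+a_j)-\tfrac12\big(x_i^\top Yx_j+x_j^\top Yx_i\big).$$

Since $Y$ has at most $k$ nonzero rows, $Yx_j=\|Yx_j\|_2\,v_j$ for a $k$-sparse unit vector $v_j$. Hence

$$|x_i^\top Yx_j|\le\tfrac12(v_j^\top x_i)^2+\tfrac12\|Yx_j\|_2^2 .$$

For each fixed $j$, (9) applies to $v_j$. The rows of $Y$ are $k$-sparse and their squared norms sum to one. So $\|Yx\|_2^2$ is a fixed convex combination of squared $k$-sparse unit projections of $x$. By (9) and convexity, $\mathbb E_j(\|Yx_j\|_2^2-3s)_+\le4\bar\epsilon s$. Therefore $\mathbb E_{ij}(|x_i^\top Yx_j|-3s)_+\le4\bar\epsilon s$. Together with (8), this proves (10). ∎

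### A.1 Stability Conditions for Robust Sparse Mean

Versions of Lemma 3.3(i) appear in [CDG+22] for Gaussians and in [IP26] for $\mathcal Y_S$. We include a short proof covering both. The standard concentration inequalities used below can be found in [Ver18].

*Proof of Lemma 3.3.* (i) The variables $a_i^Y=Y\bullet(x_ix_i^\top-I)$ are centered and have $\psi_1$-norm $O(1)$. For $\mathcal Y_S$, this holds because $\|x\|_Y^2$ is a convex combination of squared unit projections. For Gaussians and $\mathcal Y_F$, it is the Hanson–Wright inequality. Hence there is $1\le t=O(\log(1/\epsilon))$ such that $(|a_i^Y|-t)_+$ has expectation at most $\epsilon$ for all $Y$.

Let $\phi$ be the identity or the map $a\mapsto(|a|-t)_+$. Both are $1$-Lipschitz and vanish at zero. Let $\Xi$ be the supremum over $Y$ of the absolute deviation of $\frac1n\sum_i\phi(a_i^Y)$ from its expectation. Let $\xi_i$ be independent signs and $p=\log(8d/\tau)$. Symmetrization and the contraction principle [LT91, Theorem 4.12] give

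$$\|\Xi\|_{L_p}\le4\Big\|\sup_Y\Big|\frac1n\sum_i\xi_ia_i^Y\Big|\Big\|_{L_p}
\le4k\Big\|\max_{a,b}\Big|\frac1n\sum_i\xi_i(x_{ia}x_{ib}-I_{ab})\Big|\Big\|_{L_p}.$$

By Bernstein's inequality, the right side is $O\big(kd^{2/p}(\sqrt{p/n}+p/n)\big)$, which is at most $\epsilon/3$ for our $n$. By Markov's inequality, $\Xi\le\epsilon$ for both choices of $\phi$, except with probability $\tau/4$. A union bound over coordinates also gives $\|\mathbb E_ix_i\|_{2,k}\le\epsilon$, except with probability $\tau/4$.

Every $w\in\Delta_{n,2\epsilon}$ has the form $w_i=(1-b_i)/((1-2\epsilon)n)$, with $b\in[0,1]^n$ and $\mathbb E_ib_i=2\epsilon$. On the events above, $|\mathbb E_ia_i^Y|\le\epsilon$ and $\mathbb E_ib_i|a_i^Y|\le2\epsilon t+2\epsilon$. So $\|M_w-I\|_{\mathcal Y}=O(\epsilon t)$.

Taking $Y=vv^\top$ gives $\mathbb E_ib_i(v^\top x_i)^2=O(\epsilon t)$. By Cauchy–Schwarz, $|\mathbb E_ib_iv^\top x_i|=O(\epsilon\sqrt t)$. Thus $\|\mu_w-\mu\|_{2,k}=O(\epsilon\sqrt t)$, and (3) gives $\|\Sigma_w-I\|_{\mathcal Y}=O(\epsilon t)$.

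(ii) For a fixed unit $v$ and a fixed set $J$ of size $m$, the average of $v^\top x_i$ over $J$ exceeds $y$ with probability at most $2e^{-cmy^2}$. There are at most $(en/m)^m$ sets $J$. The $1/2$-nets of the unit spheres on all supports of size $\min\{2k,d\}$ have $\exp(O(k\log(ed/k)))$ points in total. A union bound proves the first claim.

In the Gaussian case, $\sqrt m\,\omega_m=\max_{v,y}v^\top[x_1\cdots x_n]\,y$. Here $v$ ranges over $2k$-sparse unit vectors and $y$ over the unit vectors $\mathbf 1_J/\sqrt m$. For unit vectors,

$$\|vy^\top-v'y'^\top\|_F^2\le\|v-v'\|_2^2+\|y-y'\|_2^2 .$$

Let $g\in\mathbb R^d$ and $g'\in\mathbb R^n$ be standard Gaussian vectors. The Sudakov–Fernique inequality gives

$$\mathbb E\,\omega_m\le\frac{\mathbb E\|g\|_{2,2k}}{\sqrt m}+\mathbb E\max_{|J|=m}\frac1m\sum_{i\in J}g'_i
\le O(\kappa_m)+q_m+\frac nm\,\mathbb E(g'_1-q_m)_+ .$$

Integrating the bound $1-\Phi(y)\le\Phi'(y)/q_m$ over $y\ge q_m$ shows that the last term is at most $1/(2q_m)$. Finally, $\omega_m$ is an $m^{-1/2}$-Lipschitz function of the Gaussian entries. So it exceeds its mean by more than $\sqrt{2\log(1/\tau)/m}$ with probability at most $\tau$. ∎

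## B Omitted Proofs in Section 4

*Proof of Lemma 4.1.* Both terms of $F_T$ are nonnegative, so $\mathbb E_{i,j\in T}(1-W_{ij})\le1/8$. Markov's inequality gives $|D|\ge|T|/2$.

Fix a $k$-sparse unit $v$. Let $z_i=v^\top X_i$ and $E_i=\mathbb E_{j\in T}W_{ij}(z_i-z_j)^2$. Then $\mathbb E_{i\in T}E_i\le\lambda/4$. For $i,i'\in D$, we have $\mathbb E_{j\in T}\min\{W_{ij},W_{i'j}\}\ge1/2$. Averaging the inequality $(z_i-z_{i'})^2\le2(z_i-z_j)^2+2(z_{i'}-z_j)^2$ with these weights gives

$$\tfrac12(z_i-z_{i'})^2\le2E_i+2E_{i'} .$$

Averaging over $i,i'\in D$ bounds the variance by $4\,\mathbb E_{i\in D}E_i\le2\lambda$. ∎

*Proof of Lemma 4.2.* Let $\theta=g^\top(x-y)/\sqrt\lambda$, a centered Gaussian with variance $\|x-y\|_Y^2/\lambda$. Given $g$, the points $x,y$ receive different colors with probability $\operatorname{dist}(\theta,2\mathbb Z)$. This lies between $(1-\cos\pi\theta)/\pi$ and $|\theta|$. So one draw separates them with probability at most $\|x-y\|_Y/\sqrt\lambda$, and with probability at least

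$$\frac1\pi\Big(1-\exp\Big(-\frac{\pi^2\|x-y\|_Y^2}{2\lambda}\Big)\Big)\ge\frac14\min\Big\{\frac{\|x-y\|_Y^2}{2\lambda},1\Big\}.$$

Let $p$ be the fraction of $T$ in the smaller class. The fraction of separated ordered pairs is $2p(1-p)\le1/2$, and its mean is at least $\Psi_T(Y)/(4\lambda)\ge1/64$. It is therefore at least $1/128$ with probability at least $1/64$, and in that case $p\ge1/256$. Conditioning on acceptance multiplies any probability by at most $64$. ∎

*Proof of Lemma 4.3.* For distinct candidates $c,c'$, let $e_{cc'}=(c'-c)/\|c'-c\|_2$. Define

$$Q_c=\{i\in[n]:e_{cc'}^\top(X_i-c)\le\omega+r\text{ for all }c'\ne c\}.$$

Keep the candidates with $|Q_c|>n/(\ell+1)$. A candidate within $r$ of $\mu$ is kept, by the hypothesis and a union bound over its $N-1$ directions.

If $i\in Q_c\cap Q_{c'}$, adding the two defining inequalities gives $\|c-c'\|_2\le2(\omega+r)$. Select a maximal set of kept candidates with pairwise distances greater than $2(\omega+r)$. Their sets $Q_c$ are disjoint, so there are at most $\ell$ of them. By maximality, one is within $2\omega+3r$ of $\mu$.

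Now let $N=\ell+1$. If two candidates are within $2(\omega+r)$ of each other, replace them by their midpoint. The error is then at most $\omega+2r$. Otherwise the selection above returns every kept candidate, and the error is at most $r$. ∎

### B.1 Sampling Conditions for List Decoding

We justify the two distributional claims made after Theorem 1.4.

Let the inliers be independent and subgaussian with covariance $\Sigma$, and let $M$ be their empirical second moment about $\mu$. For $Y\in\mathcal Y_S$,

$$Y\bullet M\le\|\Sigma\|_2+k\max_{a,b}|M_{ab}-\Sigma_{ab}| .$$

By Bernstein's inequality, this is $O(1)$ with probability $1-\tau$ once $\alpha n\ge Ck^2\log(d/\tau)$.

For Gaussians under Definition 1.1, apply this bound to all of $G^\star$. Since $\alpha=1-\epsilon>1/(L+1)$, condition (1) holds with $\sigma^2=O(L)$. Let $m'=\lceil m/(L(L+1))\rceil$, so that $m'\le m\le n/2$. Any upper bound on $\omega_{m'}$ is a valid $\omega$ in part (b), and Lemma 3.3(ii) supplies one.

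For $q,y\ge0$ we have $1-\Phi(q+y)\le e^{-y^2/2}(1-\Phi(q))$. Hence $q_{m'}\le q_m+\sqrt{2\log(L(L+1))}$. Also $\kappa_{m'}\le(L+1)\kappa_m$. The error is therefore $q_m+O_{L,\tau}(1+\kappa_m)$.

## C Algorithmic Results: Finding Stationary Points

Step 1 of Algorithm 1 needs only the near-optimality that stationarity implies. For $\mathcal Y_S$, problem (4) is a semidefinite program of polynomial size. For $\mathcal Y_F$, a first-order method is enough.

**Theorem C.1.** *Under the hypotheses of Theorem 1.2 with $\mathcal Y=\mathcal Y_F$, projected subgradient descent carries out Step 1 in $O((1+k\rho^2/s)^2/\epsilon)$ iterations. Each iteration costs $O(nd(n+d))$ operations.*

With $\rho^2=2sn$, the bound is $O(k^2n^2/\epsilon)$. For Gaussian data, $\rho^2=O(\log(nd/\tau))$ is valid with probability $1-\tau$, and the bound becomes $O(k^2\log^2(nd/\tau)/\epsilon)$.

*Proof.* Let $X$ be the matrix with columns $X_i$. Then

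$$\mathbb E_{ij}W_{ij}Z_{ij}=n^{-2}X\big(\operatorname{diag}(W\mathbf 1)-W\big)X^\top-(\mathbb E_{ij}W_{ij})\,I .$$

A maximizing $Y\in\mathcal Y_F$ is found by keeping the $k$ entries of largest magnitude in each row, keeping the $k$ resulting rows of largest norm, and normalizing. On the entries not forced to zero, a subgradient of $F$ is $\Gamma_{ij}=Y\bullet Z_{ij}-\lambda$. It can be read off from $X^\top YX$ and $\operatorname{tr}Y$. Projection onto $\mathcal W$ is entrywise clipping.

On these entries, $|\Gamma_{ij}|\le K:=3k\rho^2+\lambda$. Start from the matrix $W^0$ that equals $1$ on all of them. By Lemma 3.4(i), a minimizer $W^{\mathrm{opt}}$ satisfies

$$\|W^0-W^{\mathrm{opt}}\|^2\le\mathbb E_{ij}(1-W^{\mathrm{opt}}_{ij})\le3\epsilon .$$

After $t$ steps of size $\sqrt{3\epsilon/t}/K$, the average iterate is within $K\sqrt{3\epsilon/t}$ of the optimal value [Bub15, proof of Theorem 3.2]. Since $\bar\epsilon\ge\epsilon/2$, this is at most $\bar\epsilon s$ for the stated $t$. ∎

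## D Lower Bounds

**Proposition D.1.** *Let $L\ge1$, $\frac1{L+1}<\alpha=1-\epsilon\le\frac1L$ and $m=((L+1)\alpha-1)n$. Consider any algorithm that receives an $\epsilon$-corrupted sample from $\mathcal N(\mu,I)$ and outputs $L$ vectors.*

*(i) For some $1$-sparse $\mu$ and some adversary, with probability at least $1/(2L+2)$, all outputs are at distance at least $q_m$ from $\mu$.*

*(ii) If $L=1$ and $\epsilon>1/4$, then for some $k$-sparse $\mu$ and some adversary, the error is $\Omega(\sqrt{k\log(ed/k)/m})$ with probability at least $1/4$.*

*Proof.* (i) Let $\mu_j=(2j-1)q_me_1$ for $j=0,\dots,L$, and draw a sample of size $n$ with each of these means. Couple the first two samples maximally, independently at each index. They agree at a given index with probability $2(1-\Phi(q_m))=m/n$. A binomial variable with integer mean has that mean as its median [KB80]. So with probability at least $1/2$, the two samples agree at $m$ or more indices.

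On this event, keep $m$ common points. Split the other indices into $L+1$ blocks of sizes $\alpha n-m,\ \alpha n-m,\ \alpha n,\dots,\alpha n$, and fill block $j$ from sample $j$. The result is an $\epsilon$-corrupted version of every one of the samples. An adversary who sees one sample can produce it by drawing the others from their conditional law.

The $L+1$ open balls of radius $q_m$ around the means are disjoint, so one of them contains no output. Averaging over $j$ proves the claim.

(ii) Since $q_m\ge\Phi^{-1}(3/4)$, part (i) lets us assume that $k\log(ed/k)$ exceeds a large constant. By the Varshamov–Gilbert bound, there is a $1/2$-separated set $\Theta$ of $k$-sparse unit vectors with $\log|\Theta|=\Omega(k\log(ed/k))$. Put $t^2=\log|\Theta|/(2m)$.

Draw $\mu$ uniformly from $t\Theta$, and let $U$ consist of $m$ samples from $\mathcal N(\mu,I)$. Draw $\mu'$ afresh from the posterior given $U$. The mutual information between $\mu$ and $U$ is at most $mt^2/2=\frac14\log|\Theta|$. By Fano's inequality, $\mu'\ne\mu$ with probability at least $1/2$.

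Append to $U$ a block of $\epsilon n$ samples from $\mathcal N(\mu,I)$ and a block of $\epsilon n$ samples from $\mathcal N(\mu',I)$. The pairs $(\mu,U)$ and $(\mu',U)$ have the same law. So this input is a valid $\epsilon$-corrupted sample whether the true mean is taken to be $\mu$ or $\mu'$. When $\mu\ne\mu'$, the output is at distance at least $t/4$ from one of them. One of these two error events therefore has probability at least $1/4$, and averaging over the prior gives a fixed mean with the same property. ∎
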